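\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[textheight=8.5in,textwidth=6.5in]{geometry}
\usepackage{hyperref}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}{\textnormal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rnd}{\operatorname{round}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\md}{\mathbf{D}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mf}{\mathbf{F}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mi}{\mathbf{I}}
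\newcommand{\mj}{\mathbf{J}}
\newcommand{\mk}{\mathbf{K}}
\newcommand{\ml}{\mathbf{L}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mn}{\mathbf{N}}
\newcommand{\matp}{\mathbf{P}}
\newcommand{\ms}{\mathbf{S}}
\newcommand{\mt}{\mathbf{T}}
\newcommand{\matu}{\mathbf{U}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\mgtil}{\widetilde{\mathbf{G}}}
\newcommand{\mstil}{\widetilde{\mathbf{S}}}
\newcommand{\mDelta}{\mathbf{\Delta}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}

\title{On Writing Real Hankel Matrices as $\mb\mb^*-\mc\mc^*$:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadiri showed that a real $n\times n$ Hankel matrix $\mh$ with $\ell$-bit entries can be approximated to error $2^{-\ell}$ by $\mb\mb^*-\mc\mc^*$, where the factors have $O(n\log n)$ columns and are computed implicitly in time $\Otil(n\ell)$. We prove this in a few lines by completing a square. The factorization is exact, has $2n$ columns and $\ell$-bit entries, and takes $O(n\ell)$ time. With one more bit, $\mb=(\mh+\mi)/2$ and $\mc=(\mh-\mi)/2$ suffice. When $\mh$ has condition number at most $2^\ell$, the same idea and a classical recursion factor $\mh^{-1}$ in this form to error $2^{-\ell}$, with $O(\ell+\log n)$-bit entries, in time $\Otil(n\ell)$ instead of $\Otil(n^{\omega/2}\ell)$. We do not address Ghadiri's conjectures on factorizations of the form $\mb\mb^*$.
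\end{abstract}

\section{Introduction}

An $n\times n$ Hankel matrix is determined by $2n-1$ numbers and can be applied to a vector in nearly linear time. Block versions of these matrices arise in the block-Krylov approach to sparse linear systems \cite{PV21}. With that application in mind, Ghadiri \cite{Gha23} asked whether a positive definite Hankel matrix and its inverse have factorizations $\mb\mb^*$ that are equally compact and can be found quickly under fixed-point arithmetic.

As evidence, the main theorem of \cite{Gha23} computes a factorization $\mb\mb^*-\mc\mc^*$ of any real Hankel matrix in nearly linear time. Its proof recursively splits the matrix into logarithmically many matrices with Toeplitz blocks and factors each of them. We observe that none of this is needed. A real Hankel matrix $\mh$ is symmetric, and so
\begin{equation}
\label{eq:intro}
\mh=\Big(\frac{\mh+\mi}{2}\Big)\Big(\frac{\mh+\mi}{2}\Big)^*-\Big(\frac{\mh-\mi}{2}\Big)\Big(\frac{\mh-\mi}{2}\Big)^*.
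\end{equation}
Each factor is a Hankel matrix plus a multiple of the identity. It is therefore as cheap to store, to index, and to apply to a vector as $\mh$ itself.

The factors in \eqref{eq:intro} need one more bit than $\mh$, and a variant with $2n$ columns avoids even that. The same argument covers Hermitian Toeplitz matrices. It also reduces the factorization of $\mh^{-1}$ to structured inversion, which improves the running time of \cite{Gha23} for that problem. Table~\ref{tab:compare} gives a comparison.

\begin{table}[ht]
\centering
\caption{Factorizations $\mb\mb^*-\mc\mc^*$ for a real Hankel matrix $\mh$ with bit complexity $\ell$. For $\mh^{-1}$, the condition number is assumed to be at most $2^\ell$, and our factors have bit complexity $O(\ell+\log n)$. Here $\omega$ is the exponent of matrix multiplication.}
\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
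\hline
Matrix & Reference & Time & Columns & Error\\
\hline
$\mh$ & \cite[Theorem 3]{Gha23} & $\Otil(n\ell)$ & $O(n\log n)$ & $<2^{-\ell}$\\
$\mh$ & Theorem~\ref{thm:hankel} & $O(n\ell)$ & $2n$ & $0$\\
\hline
$\mh^{-1}$ & \cite[Theorem 6]{Gha23} & $\Otil(n^{\omega/2}\ell)$ & $O(n\log n)$ & $<2^{-\ell}$\\
$\mh^{-1}$ & Theorem~\ref{thm:inverse} & $\Otil(n\ell)$ & $n$ & $<2^{-\ell}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:related} compares them with earlier work. The whole proof of the main theorem is in Sections~\ref{sec:key} and~\ref{sec:hankel}, and it uses no outside result. Section~\ref{sec:inverse} concerns only the inverse. Section~\ref{sec:conclusion} discusses the limits of the argument.

\subsection{Notation and Preliminaries}
\label{sec:prelim}

A real number has \emph{bit complexity} $\ell\ge1$ if it is an integer multiple of $2^{-\ell}$ and has absolute value less than $2^\ell$. A matrix has bit complexity $\ell$ if the real and imaginary parts of its entries do. Time is measured in bit operations, and $\Otil$ hides powers of $\log(n\ell)$.

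We write $\mm^*$ for the conjugate transpose, $\norm{\mm}$ for the operator norm, $\norm{\mm}_\fro$ for the Frobenius norm, and $\preceq$ for the Loewner order. The condition number of $\mm$ is $\norm{\mm}\norm{\mm^{-1}}$. A Hankel matrix has entries $\mh_{j,k}=h_{j+k-1}$, and a Toeplitz matrix has entries $\mt_{j,k}=t_{j-k}$. Both are stored as their generating vectors. The shift matrix $\mDelta$ has ones just below the diagonal, the exchange matrix $\mj$ has ones on the antidiagonal, and their other entries are zero. The sizes of $\mi$, $\mDelta$ and $\mj$ are given by the context.

The factors have too many entries to be listed in nearly linear time, so \cite[Section 2]{Gha23} asks for an implicit description of size $\Otil(n\ell)$. We use a stricter notion, which guarantees that the description can be used in computations.

\begin{definition}
A \emph{representation} of a matrix is a formula of constant size that builds it from explicitly stored $n\times n$ Toeplitz and Hankel matrices by sums, products, and horizontal concatenation.
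\end{definition}

The following fact is a standard consequence of Kronecker substitution and fast integer arithmetic \cite[Chapters 8 and 9]{GG13}.

\begin{fact}
\label{fact:mult}
If an $m\times m$ Toeplitz or Hankel matrix and a vector have bit complexity $b$, then their product has bit complexity $O(b+\log m)$ and can be computed exactly in time $mb\cdot\operatorname{polylog}(mb)$. A quotient of two numbers with bit complexity $b$ can be rounded to the nearest multiple of $2^{-b}$ in time $b\cdot\operatorname{polylog}(b)$.
\end{fact}

All the representations we output store numbers with bit complexity $O(\ell+\log n)$. They therefore have size $\Otil(n\ell)$, and each factor and its conjugate transpose can be applied exactly to an $\ell$-bit vector in time $\Otil(n\ell)$.

\section{Results}
\label{sec:results}

Our first theorem implies the main theorem of Ghadiri \cite[Theorem 3]{Gha23}. That theorem has the same hypothesis and the same bit complexity, and it allows $O(n\log n)$ columns, time $\Otil(n\ell)$, and an error below $2^{-\ell}$ in Frobenius norm.

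\begin{theorem}
\label{thm:hankel}
Given a Hankel matrix $\mh\in\R^{n\times n}$ with bit complexity $\ell$, one can compute, deterministically and in time $O(n\ell)$, representations of $\mb,\mc\in\R^{n\times 2n}$ with bit complexity $\ell$ such that $\mh=\mb\mb^*-\mc\mc^*$.
\end{theorem}

The next theorem implies \cite[Theorem 4]{Gha23} in the same way.

\begin{theorem}
\label{thm:toeplitz}
Given a Hermitian Toeplitz matrix $\mt\in\C^{n\times n}$ with bit complexity $\ell$, one can compute, deterministically and in time $O(n\ell)$, representations of $\mb,\mc\in\C^{n\times 2n}$ with bit complexity $\ell$ such that $\mt=\mb\mb^*-\mc\mc^*$.
\end{theorem}

For the inverse, we reduce the running time $\Otil(n^{\omega/2}\ell)$ of \cite[Theorem 6]{Gha23} to nearly linear.

\begin{theorem}
\label{thm:inverse}
Given a Hankel matrix $\mh\in\R^{n\times n}$ with bit complexity $\ell$ and condition number at most $2^\ell$, one can compute, deterministically and in time $\Otil(n\ell)$, representations of $\mb,\mc\in\R^{n\times n}$ with bit complexity $O(\ell+\log n)$ such that $\norm{\mh^{-1}-(\mb\mb^*-\mc\mc^*)}_\fro<2^{-\ell}$.
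\end{theorem}

The statement in \cite{Gha23} gives the bit complexity of these last factors as $\ell$, which we read as $O(\ell+\log n)$. The square roots in that paper already take $O(\ell)$ bits \cite[Section 1.1]{Gha23}, and a logarithmic term is unavoidable. Indeed, for $\mh=3\mj$ and $\ell=2$, the inverse has $n$ entries equal to $1/3$, so any factors with bit complexity $b$ have error at least $\sqrt n\,4^{-b}/3$.

\section{Motivation and Related Work}
\label{sec:related}

\paragraph{Earlier factorizations.} For Hermitian Toeplitz matrices, expressions of the form $\mb\mb^*-\mc\mc^*$ go back to the theory of displacement rank \cite{KKM79}. For Hankel matrices, the only written proof of the theorem that we know is that of \cite[Sections 4--6]{Gha23}. It conjugates $\mh$ by a unitary matrix to obtain the sum of a Hermitian Toeplitz matrix and a centrosymmetric Hankel matrix, and then recurses on the blocks of the latter. Two lemmas track the resulting block patterns. The pieces are then assembled from shifted and permuted eigenvectors of rank-two matrices.

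A shorter route can be put together from the standard circulant embedding (see \cite{Pan01}). A discrete Fourier transform and complex square roots give $\mh=\mz\mz^\top$, and the real and imaginary parts of $\mz$ serve as $\mb$ and $\mc$. Both routes involve irrational numbers and so require a rounding analysis. Our proof of Theorem~\ref{thm:hankel} needs no recursion, transform, square root, or rounding.

The identity behind \eqref{eq:intro} is the classical polarization, or quarter-square, identity. A block form of it even appears in \cite[Section 7]{Gha23}, where it handles off-diagonal blocks inside the recursion for the inverse. Our contribution is to notice that applying it to the whole matrix already proves the theorem.

\paragraph{Structured inversion.} The proof of \cite[Theorem 6]{Gha23} begins by citing \cite{PV21} for a compact description of $\mh^{-1}$. From that starting point, one can finish by applying \eqref{eq:intro} to the symmetric part of the approximate inverse. To be self-contained, we also prove the inversion step. Its ingredients are known. The recursion on Schur complements is due to Morf \cite{Mor80} and Bitmead and Anderson \cite{BA80}. Versions that avoid compressing generators are due to Cardinal \cite{Car99} and Jeannerod and Mouilleron \cite{JM10}. Squaring the matrix to make it positive definite is standard \cite[Chapter 5]{Pan01}, as is the Cayley transform between Stein and Lyapunov equations. The error analysis follows the pattern used by Demmel, Dumitriu and Holtz \cite{DDH07} for dense matrices and by Peng and Vempala \cite{PV21} for block-Hankel matrices.

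\section{Key Identity}
\label{sec:key}

We use a variant of \eqref{eq:intro} that does not halve any entry of the input.

\begin{lemma}[Key Identity]
\label{lemma:key}
Let $\matp,\mn\in\C^{n\times n}$ be Hermitian, and let
\[
\mb=\begin{bmatrix}\matp & \mn-\tfrac12\mi\end{bmatrix},
\qquad
\mc=\begin{bmatrix}\mn & \matp-\tfrac12\mi\end{bmatrix}.
\]
Then $\mb\mb^*-\mc\mc^*=\matp-\mn$. If $\matp$ and $\mn$ have bit complexity $\ell$ and nonnegative diagonals, then $\mb$ and $\mc$ have bit complexity $\ell$.
\end{lemma}
\begin{proof}
Expanding the squares gives
\[
\mb\mb^*-\mc\mc^*=\big(\matp^2+\mn^2-\mn+\tfrac14\mi\big)-\big(\mn^2+\matp^2-\matp+\tfrac14\mi\big)=\matp-\mn.
\]
Each entry of $\mb$ or $\mc$ is either an entry of $\matp$ or $\mn$, or equals $x-\frac12$ for one of their diagonal entries $x\in[0,2^\ell)$. In the second case it is a multiple of $2^{-\ell}$ in $[-\frac12,2^\ell)$.
\end{proof}

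\section{Symmetric Factorization of Hankel and Toeplitz Matrices}
\label{sec:hankel}

\begin{proof}[Proof of Theorem~\ref{thm:hankel}]
Let $\matp$ and $\mn$ be the Hankel matrices generated by the numbers $\max(h_j,0)$ and $\max(-h_j,0)$, respectively. They are real, symmetric and entrywise nonnegative, they have bit complexity $\ell$, and $\mh=\matp-\mn$. Lemma~\ref{lemma:key} gives $\mb$ and $\mc$ together with their representations. Writing down the generating vectors takes $2n-1$ sign tests and $O(n\ell)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toeplitz}]
The diagonal of $\mt$ is real and constant. Apply Lemma~\ref{lemma:key} to $(\matp,\mn)=(\mt,0)$ if the diagonal is nonnegative, and to $(\matp,\mn)=(0,-\mt)$ otherwise.
\end{proof}

\begin{remark*}
Identity \eqref{eq:intro} holds for every Hermitian matrix. It therefore also factors Hermitian block-Hankel matrices and Hermitian matrices of low displacement rank, in whatever compact form they are given. With transposes in place of conjugate transposes, it holds for symmetric matrices over any field of characteristic other than two, with no field extension.
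\end{remark*}

\section{Symmetric Factorization of Inverses of Hankel Matrices}
\label{sec:inverse}

For any real symmetric $\mw$, the matrices $\mb=\frac12(\mh+\mw)$ and $\mc=\frac12(\mh-\mw)$ satisfy
\begin{equation}
\label{eq:polar}
\mb\mb^*-\mc\mc^*=\tfrac12(\mh\mw+\mw\mh).
\end{equation}
The choice $\mw=\mi$ gives \eqref{eq:intro}, and the choice $\mw=\mh^{-2}$ gives $\mh^{-1}$. It remains to approximate the inverse of the positive definite matrix $\mh^2$. We first describe a class of matrices that contains $\mh^2$ and is preserved by block elimination.

\begin{definition}
Let $\mSigma=\operatorname{diag}(1,1,-1,-1)$. For $\mg\in\R^{m\times4}$, let $\vu_1,\dots,\vu_4$ be the columns of $\matu=(\mi-\mDelta)\mg$, and let $\ml_r$ be the lower triangular Toeplitz matrix with first column $\vu_r$. Define
\begin{equation}
\label{eq:T}
\T(\mg)=\sum_{j=0}^{m-1}\mDelta^j\matu\mSigma\matu^\top(\mDelta^\top)^j
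=\ml_1\ml_1^\top+\ml_2\ml_2^\top-\ml_3\ml_3^\top-\ml_4\ml_4^\top.
\end{equation}
For $\beta\ge1$, we call $\mg$ \emph{$\beta$-bounded} if $\beta^{-1}\mi\preceq\T(\mg)\preceq\beta\mi$ and $\mg\mg^\top\preceq\beta\,\T(\mg)$.
\end{definition}

Since $\mDelta^m=0$, the matrix $\T(\mg)$ is the unique solution of $\mm-\mDelta\mm\mDelta^\top=\matu\mSigma\matu^\top$. Let $\mf=\frac12(\mi-\mDelta)^{-1}(\mi+\mDelta)$. This is the lower triangular matrix with $\frac12$ on the diagonal and $1$ everywhere below it, and we use the same letter for all sizes. Expanding shows that $(\mi-\mDelta)(\mf\mm+\mm\mf^\top)(\mi-\mDelta)^\top=\mm-\mDelta\mm\mDelta^\top$, and hence
\begin{equation}
\label{eq:lyap}
\mm=\T(\mg)\quad\Longleftrightarrow\quad\mf\mm+\mm\mf^\top=\mg\mSigma\mg^\top.
\end{equation}

We need two estimates. First, if $\mg$ is $\beta$-bounded and $\mm=\T(\mg)$, then $\norm{\mg}\le\beta$ and $\norm{\mm^{-1}\mg}\le\beta$, because $\mg\mg^\top\preceq\beta\mm$ and $\mm^{-1}\mg\mg^\top\mm^{-1}\preceq\beta\mm^{-1}$. Second, for any $\mg,\mgtil\in\R^{m\times4}$ with $\norm{\mg}\le\beta$ and $\norm{\mgtil-\mg}\le\delta\le1$,
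\begin{equation}
\label{eq:lip}
\norm{\mgtil\mgtil^\top-\mg\mg^\top}\le3\beta\delta
\qquad\text{and}\qquad
\norm{\T(\mgtil)-\T(\mg)}\le12m\beta\delta.
\end{equation}
The first bound follows from $\norm{\mg}+\norm{\mgtil}\le3\beta$, and it remains true with $\mSigma$ between the factors. The second then follows from the sum in \eqref{eq:T} and $\norm{\mi-\mDelta}\le2$.

\begin{lemma}
\label{lemma:closure}
Let $\mg$ be $\beta$-bounded and let $\mm=\T(\mg)$.
\begin{enumerate}
\item[(a)] We have $\mm^{-1}=\mj\,\T(\mj\mm^{-1}\mg)\,\mj$.
\item[(b)] Partition the two matrices conformally as
\[
\mm=\begin{bmatrix}\ma&\me^\top\\ \me&\md\end{bmatrix},\qquad
\mg=\begin{bmatrix}\mg_1\\ \mg_2\end{bmatrix},
\]
and let $\ms=\md-\me\ma^{-1}\me^\top$ and $\mg'=\mg_2-\me\ma^{-1}\mg_1$. Then $\ma=\T(\mg_1)$ and $\ms=\T(\mg')$, and both $\mg_1$ and $\mg'$ are $\beta$-bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
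For (a), multiply the equation in \eqref{eq:lyap} by $\mj\mm^{-1}$ on the left and by its transpose on the right. Since $\mj\mf^\top\mj=\mf$, the result is the same equation for $\mj\mm^{-1}\mj$ and $\mj\mm^{-1}\mg$.

For (b), recall that $\mf$ is lower triangular. The leading block of the equation in \eqref{eq:lyap} is therefore $\mf\ma+\ma\mf^\top=\mg_1\mSigma\mg_1^\top$. Next let $\mk=\begin{bmatrix}-\me\ma^{-1}&\mi\end{bmatrix}$. Then $\mk\mg=\mg'$ and $\mm\mk^\top=\left[\begin{smallmatrix}0\\ \ms\end{smallmatrix}\right]$, so $\mk\mm\mk^\top=\ms$ and $\mk\mf\mm\mk^\top=\mf\ms$. Multiplying the equation by $\mk$ and $\mk^\top$ gives $\mf\ms+\ms\mf^\top=\mg'\mSigma\mg'^\top$.

The eigenvalues of $\ma$ and $\ms$ lie in $[\beta^{-1},\beta]$, because $\ma$ and $\ms^{-1}$ are principal submatrices of $\mm$ and $\mm^{-1}$. Finally, $\mg\mg^\top\preceq\beta\mm$ gives $\mg_1\mg_1^\top\preceq\beta\ma$ on taking the leading block, and $\mg'\mg'^\top\preceq\beta\ms$ on multiplying by $\mk$ and $\mk^\top$.
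\end{proof}

By part (a), the four columns of $\mm^{-1}\mg$ determine $\mm^{-1}$. Block elimination gives
\begin{equation}
\label{eq:block}
\mm^{-1}\mg=\begin{bmatrix}\ma^{-1}\mg_1-\ma^{-1}\me^\top\my\\ \my\end{bmatrix},
\qquad\text{where }\my=\ms^{-1}\mg'.
\end{equation}
By part (b), computing $\ma^{-1}\mg_1$ and $\my$ are smaller instances of the same problem. Algorithm~\ref{alg:solve} carries out this recursion. In it, $\rnd$ moves each entry to the nearest multiple of $2^{-p}$, and all other arithmetic is exact. The matrices $\me$ and $\mw_1$ are never formed. They are applied to vectors through \eqref{eq:T}, after padding with zeros in the case of $\me$ and $\me^\top$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Solve(\mg)$, which approximates $\T(\mg)^{-1}\mg$ at working precision $p$}
\label{alg:solve}
\textbf{Input:} $\mg\in\R^{m\times4}$\;
\lIf{$m=1$}{\Return $\rnd(\mg/\T(\mg))$}
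Split $\mg$ after row $\lceil m/2\rceil$ into $\mg_1,\mg_2$, and let $\me$ be the lower left block of $\T(\mg)$\;
Set $\mx_1=\Solve(\mg_1)$, and let $\mw_1=\mj\,\T(\mj\mx_1)\,\mj$\;
Set $\mgtil=\rnd(\mg_2-\me\mx_1)$ and $\mx_2=\Solve(\mgtil)$\;
\Return $\rnd\begin{bmatrix}\mx_1-\mw_1\me^\top\mx_2\\ \mx_2\end{bmatrix}$\;
\end{algorithm}

\begin{lemma}
\label{lemma:error}
Fix $R\ge16$ and let $\epsilon_k=R^{8k+1}2^{-p}$ for integers $k\ge0$. Suppose that $\mg$ is $\beta$-bounded and has $m\le2^k$ rows, where $4^k\beta\le R$ and $\epsilon_k\le1$. Then $\norm{\Solve(\mg)-\T(\mg)^{-1}\mg}\le\epsilon_k$. Moreover, if $m\ge2$, the inputs of both recursive calls satisfy these hypotheses with $(k-1,4\beta)$ in place of $(k,\beta)$.
\end{lemma}
\begin{proof}
Each rounding changes a matrix by at most $\sqrt m\,2^{-p}\le\epsilon_0$ in norm, which settles the case $m=1$. For $m\ge2$ we use induction on $k$, with the notation of Lemma~\ref{lemma:closure} and \eqref{eq:block}. Put $\epsilon=\epsilon_{k-1}\le R^{-8}$. Note that $\norm{\me},\norm{\ma^{-1}},\norm{\my}\le\beta\le R/4$, and that both constants in \eqref{eq:lip} are at most $12m\beta\le R^2$.

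The matrix $\mg_1$ is $\beta$-bounded, so $\norm{\mx_1-\ma^{-1}\mg_1}\le\epsilon$ by induction. Lemma~\ref{lemma:closure}(a) for $\mg_1$ and \eqref{eq:lip} give $\norm{\mw_1-\ma^{-1}}\le R^2\epsilon$. We also have $\norm{\mgtil-\mg'}\le\beta\epsilon+\epsilon_0\le R\epsilon$.

Let $\mstil=\T(\mgtil)$. By \eqref{eq:lip}, both $\mstil-\ms$ and $\mgtil\mgtil^\top-\mg'\mg'^\top$ have norm at most $R^3\epsilon\le1/(2\beta)$. Since $\ms\succeq\beta^{-1}\mi$, it follows that
\[
\tfrac12\ms\preceq\mstil\preceq\tfrac32\ms
\qquad\text{and}\qquad
\mgtil\mgtil^\top\preceq(\beta+\tfrac12)\ms\preceq(2\beta+1)\mstil.
\]
Thus $\mgtil$ is $4\beta$-bounded, and $\norm{\mx_2-\mstil^{-1}\mgtil}\le\epsilon$ by induction. From the identity $\mstil^{-1}\mgtil-\my=\mstil^{-1}\big(\mgtil-\mg'+(\ms-\mstil)\my\big)$ we get
\[
\norm{\mx_2-\my}\le\epsilon+2\beta(R\epsilon+R^3\epsilon\beta)\le R^5\epsilon.
\]
In particular $\norm{\mx_2}\le\beta+1\le R$. Before rounding, the upper block of the output differs from that of \eqref{eq:block} by
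\[
(\mx_1-\ma^{-1}\mg_1)-(\mw_1-\ma^{-1})\me^\top\mx_2-\ma^{-1}\me^\top(\mx_2-\my),
\]
which has norm at most $(1+R^4+R^7)\epsilon$. Including the lower block and the rounding, the error is at most $(2+R^4+R^5+R^7)\epsilon\le R^8\epsilon=\epsilon_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
We first write $\mh^2$ as $\T(\mg)$. Let $\ve$ be the first unit vector, let $\vc$ be $\mh^2\ve$ with its first entry halved, and let
\[
\va=(0,h_{n+1},\dots,h_{2n-1})^\top,\qquad\vb=(0,h_1,\dots,h_{n-1})^\top.
\]
For $j,k\ge2$, cancelling common terms gives $(\mh^2)_{j,k}-(\mh^2)_{j-1,k-1}=h_{j+n-1}h_{k+n-1}-h_{j-1}h_{k-1}$. Therefore
\[
\mh^2-\mDelta\mh^2\mDelta^\top=\va\va^\top-\vb\vb^\top+\vc\ve^\top+\ve\vc^\top=\matu\mSigma\matu^\top,
\quad\text{where }\matu=\begin{bmatrix}\va&\vc+\frac12\ve&\vb&\vc-\frac12\ve\end{bmatrix}.
\]
So $\mh^2=\T(\mg)$ for $\mg=(\mi-\mDelta)^{-1}\matu$. We compute $\mg$ exactly in time $\Otil(n\ell)$, using Fact~\ref{fact:mult} and prefix sums.

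The entries of $\mg$ are multiples of $2^{-2\ell-1}$ with absolute value at most $2n^24^\ell$, so $\norm{\mg}^2\le16n^52^{4\ell}$. As $\mh$ is nonzero, $2^{-\ell}\le\norm{\mh}\le\norm{\mh}_\fro<n2^\ell$. The bound on the condition number then gives $\mh^2\succeq2^{-4\ell}\mi$. Hence $\mg$ is $\beta$-bounded for $\beta=16n^52^{8\ell}$. Set
\[
k=\lceil\log_2n\rceil,\qquad R=4^k\beta,\qquad q=\lceil\log_2(24n^34^\ell\beta)\rceil,\qquad p=q+(8k+1)\lceil\log_2R\rceil.
\]
Then $q=O(\ell+\log n)$, $p=\Otil(\ell)$, and $\epsilon_k\le2^{-q}$. Let $\mx$ be $\Solve(\mg)$ with each entry rounded to the nearest multiple of $2^{-q}$. We output
\[
\mb=\tfrac12(\mh+\mw)\quad\text{and}\quad\mc=\tfrac12(\mh-\mw),\qquad\text{where }\mw=\mj\,\T(\mj\mx)\,\mj.
\]
By \eqref{eq:T}, these formulas are representations, and $\mw$ is symmetric.

Lemma~\ref{lemma:error} gives $\norm{\mx-\mh^{-2}\mg}\le(1+\sqrt n)2^{-q}\le2n2^{-q}\le1$. In particular $\norm{\mx}\le\beta+1$, so $\mx$, the stored generating vectors, and the matrices $\mb$ and $\mc$ all have bit complexity $O(\ell+\log n)$. Lemma~\ref{lemma:closure}(a) and \eqref{eq:lip} give $\norm{\mw-\mh^{-2}}\le24n^2\beta2^{-q}$. By \eqref{eq:polar},
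\[
\norm{\mh^{-1}-(\mb\mb^*-\mc\mc^*)}_\fro\le\norm{\mh}_\fro\,\norm{\mw-\mh^{-2}}<24n^32^\ell\beta2^{-q}\le2^{-\ell}.
\]

It remains to bound the running time. Lemma~\ref{lemma:error} applies to every call of $\Solve$, so all inputs and outputs have norm at most $R+1$. Their entries are multiples of $2^{-p}$, so they have bit complexity $p$. Apart from its recursive calls, a call with $m$ rows performs $O(1)$ vector additions, roundings and Toeplitz matrix-vector products of order at most $m$, and four divisions if $m=1$. By Fact~\ref{fact:mult}, this takes time $\Otil(mp)$. There are $k+1$ levels, and the row counts on each level sum to at most $n$. The total time is $\Otil(np)=\Otil(n\ell)$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

A factorization $\mb\mb^*-\mc\mc^*$ of a Hermitian matrix costs no more than a description of the matrix. In Theorem~\ref{thm:hankel}, the Hankel structure supplies only symmetry and a short description. In Theorem~\ref{thm:inverse}, all the work goes into inversion.

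The factors in \eqref{eq:intro} can also be balanced. For $\mh\ne0$, let $\mu=\sum_j|h_j|\ge\norm{\mh}$, and choose a power of two $\alpha$ with $\mu/2\le\alpha^2\le2\mu$. The matrices $\frac12(\alpha^{-1}\mh\pm\alpha\mi)$ still factor $\mh$ exactly. They have bit complexity $O(\ell+\log n)$ and squared norm at most $(\mu/\alpha+\alpha)^2/4\le9\mu/8$.

The applications proposed in \cite{Gha23} need more than this. For the inverse $\mm$ of a positive definite block-Hankel matrix, they require either $\mc=0$ or a bound $\mb\mb^*\preceq\operatorname{poly}(n)\,\mm$ \cite[Section 8]{Gha23}. Neither the theorems of that paper nor ours provide this, and we make no claim about its Conjectures 2 and 5.

\end{document}
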